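\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\Ac}{\mathbb{A}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Sol}{\mathfrak{D}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\lest}{\le_{\mathrm{st}}}
\newcommand{\vl}{\underline{v}}
\newcommand{\vu}{\bar{v}}
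\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Simultaneous near-optimality across risk functions in long-horizon controlled martingale problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the risk of the total cost of a controlled martingale problem over a long horizon $T$. We assume that the cost rate is bounded, that the ergodic optimality equations for the entropic risk have bounded solutions with $C^{1,1}$ dependence on the risk parameter, and that the optimal exponential growth rate is strongly convex on an interval of parameters around zero. We show that one explicit control, independent of $T$ and of the risk function, then nearly minimizes the cost distribution itself. Its cost can be coupled with that of any other control so as to exceed it by at most $O(\log T)$, except with probability exponentially small in $T$. It is within $O(\log T)$ of optimal simultaneously for value-at-risk and conditional value-at-risk up to exponentially remote levels, for all $L^p$-Lipschitz law invariant monetary risk functions with $p<\infty$, and for an interval of entropic risk functions. The optimal values are given by explicit formulas to the same accuracy. The assumptions hold on some interval for nondegenerate diffusions on a torus with affine drift control, strongly convex control costs and a nonconstant minimal cost rate. Convexity of the growth rate is necessary for a sublinear loss over the entropic range. In a follower problem the order $\log T$ is optimal, and feedbacks that ignore the running cost lose an amount of order $T$.
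\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:problem}
\inf_{\pi}\rho(y_T^\pi),\qquad y_T^\pi=\int_0^T\!\!\int_{\Ac}c(x_t,a)\,\pi_t(\D a)\,\D t,
\end{equation}
for large $T$. Here $x$ solves a controlled martingale problem, $\pi$ is a relaxed control, $c$ is a cost rate, and $\rho$ is a law invariant risk function.

Isoh\"at\"al\"a and Haskell \cite{IH} sought a tractable method that solves such problems for a generic $\rho$. They rewrote Problem~\eqref{eq:problem} as a minimization over the solutions of the forward equation for the state and the running cost, and showed that controls depending on time, state and running cost suffice. The resulting program is infinite dimensional and in general not convex, and it has to be solved again for each $\rho$ and each $T$.

Its feasible set, however, does not involve $\rho$. One may therefore ask what the set of attainable cost distributions looks like. The expected answer is a frontier, along which a better tail is paid for with a worse typical cost. We show that for smooth ergodic problems with bounded costs and a strongly convex growth rate, this frontier almost collapses to a point. Up to a shift of order $\log T$ and exponentially unlikely events, the set has a least element in the stochastic order.

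The control that attains it is simple. Let $\lambda(\theta)$ be the optimal long-run value for the entropic risk with parameter $\theta$, let $a_\theta(x)$ be an optimal stationary feedback, and put $\Lambda(\theta)=\theta\lambda(\theta)$. At each integer time $n$, solve
\begin{equation}\label{eq:rule}
\Lambda'(\theta_n)=y_n/n,
\end{equation}
with $\theta_n$ truncated to a fixed interval, and use $a_{\theta_n}$ until time $n+1$. The controller thus becomes more cautious after bad luck. No optimization over the augmented state space is needed.

The intuition is that the entropic risk with parameter $\theta$ is determined by the paths whose average cost is close to $\Lambda'(\theta)$. When $\Lambda$ is strongly convex, different parameters care about almost disjoint sets of paths, and the running cost reveals to which set the current path belongs. The term $\log T$ is the price of finding this out.

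\subsection{Related literature}

\paragraph*{Risk of the total cost}
State augmentation was used in discrete time in \cite{BR,HJ}. Miller and Yang \cite{MY} and B\"auerle and Glauner \cite{BG} treat conditional value-at-risk and spectral risk through an outer minimization over disutility functions. Berry, Bonalli and Pfeiffer \cite{BBP} recently obtained Lipschitz near-optimal feedbacks in the variables of \cite{IH}. Marthe et al.\ \cite{MBGV} approximate tail criteria by selecting the best member of the family of entropic optimal policies. In all of these works the control is built for a given $\rho$.

\paragraph*{Long horizons}
Ergodic control with the entropic risk is surveyed in \cite{BB}, and the dependence of stationary optimal policies on $\theta$ is studied in \cite{BPS}. Its Legendre duality with the control of large deviation probabilities is well known \cite{Pham,HNS}; see also \cite{Shimkin} for controlled independent sampling. These results concern one threshold or event at a time and identify the exponential rate. For the risk-neutral optimal feedback, asymptotic optimality in distribution on the central limit scale goes back to Mandl \cite{Mandl}. In the linear-quadratic case, its pathwise excess cost is almost surely $O(\log T)$ \cite{BKP}. What is new here is logarithmic accuracy, for a single control, uniformly from the central range into the large deviation range. In general no stationary feedback has this property (Proposition~\ref{prop:follower}).

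\paragraph*{Sources of the methods}
Strategies that are asymptotically optimal for all exponential moments at once are known in coding and guessing; see Merhav \cite{Merhav}. The rule \eqref{eq:rule} is in the spirit of Blackwell's approachability \cite{Blackwell}, and our logarithmic lower bound follows the pattern of those in universal coding \cite{Rissanen}. We use the signed root transformation of saddlepoint theory \cite{LR} and Pratt's comparison of certainty equivalents \cite{Pratt}. Without control, our main theorem reduces to a quantile coupling of the type used in \cite{KMT}.

\subsection{Contributions}

Under Assumptions~\ref{ass:erg} and~\ref{ass:convex}, (\emph{i}) we find an explicit random variable $Z_T$ that bounds the cost of every control from below, and the cost of the control \eqref{eq:rule} from above, in the stochastic order, up to $O(\log T)$ and a truncation of exponentially unlikely values. (\emph{ii}) We deduce that this control solves Problem~\eqref{eq:problem} up to $O(\log T)$ for a large class of risk functions, convex or not. (\emph{iii}) We show that convexity of $\Lambda$ cannot be dropped, and that under a separation condition $\log T$ cannot be improved.

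Section~\ref{sec:model} gives the model and the assumptions. Section~\ref{sec:main} states and proves the main results. Section~\ref{sec:example} treats diffusions on a torus, including the finite-horizon version of the follower problem of \cite{IH}. Section~\ref{sec:concl} concludes. Two auxiliary proofs are in the Appendix.

\section{Model}\label{sec:model}

\paragraph*{Basic definitions}
We write $X\lest X'$ if $\PP[X>z]\le\PP[X'>z]$ for all $z$. The supremum norm is $\|\cdot\|$. The $u$-quantile of $X$ is $\VaR_u(X)$, and
\[
\CVaR_u(X)=\frac1{1-u}\int_u^1\VaR_s(X)\,\D s,\qquad \Ent_\theta(X)=\frac1\theta\log\EE[\E^{\theta X}],\qquad \Ent_0=\EE .
\]
For bounded $X$,
\begin{equation}\label{eq:entint}
\Ent_\theta(X)=\int_0^1\frac{\EE[X\E^{s\theta X}]}{\EE[\E^{s\theta X}]}\,\D s,\qquad 0\le\partial_\theta\Ent_\theta(X)\le\tfrac12\|X\|^2 .
\end{equation}
The letter $C$ denotes a positive constant that may change from line to line. Such constants, and those in $O(\cdot)$, never depend on the horizon, the control, the initial distribution or the sample point.

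\subsection{Martingale formulation of the control problem}

Let $\XX$ and $\Ac$ be Polish spaces, $G:C_b(\XX)\supset\mathcal D(G)\to C(\XX\times\Ac)$ a generator, and $\nu$ a probability measure on $\XX$. The cost rate $c$ is continuous, with $0\le c\le\bar c$.

A \emph{control} consists of a filtered probability space, an adapted c\`adl\`ag process $x$ with $x_0\sim\nu$, and a progressively measurable process $\pi$ of probability measures on $\Ac$, such that
\[
f(x_t)-\int_0^t\!\!\int_\Ac Gf(x_s,a)\,\pi_s(\D a)\,\D s
\]
is an $(\Ff_t)$-martingale for each $f\in\mathcal D(G)$. We write $\pi\in\Sol$, and define $y=y^\pi$ by Eq.~\eqref{eq:problem}. This is the time-homogeneous, unconstrained case of the model in \cite{IH}.

\begin{assumption}\label{ass:erg}
There are $\theta_+>0$, a compact interval $J$ whose interior contains $[0,\theta_+]$, maps $\lambda:J\to\RR$ and $W:J\to C_b(\XX)$, and a measurable map $(\theta,x)\mapsto a_\theta(x)\in\Ac$ with the following properties.

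(i) The function $f_\theta=(\E^{\theta W_\theta}-1)/\theta$, with $f_0=W_0$, is in $\mathcal D(G)$, the function $Gf_\theta$ is bounded, and
\begin{equation}\label{eq:hjb}
g_\theta(x,a):=\E^{-\theta W_\theta(x)}Gf_\theta(x,a)+c(x,a)-\lambda(\theta)\ge0,\qquad g_\theta(x,a_\theta(x))=0 .
\end{equation}

(ii) The map $\theta\mapsto(\lambda(\theta),W_\theta)\in\RR\times C_b(\XX)$ has a Lipschitz derivative.

(iii) The martingale problem with feedback $a_\theta$ and initial state $x$ has a c\`adl\`ag solution whose law $P_{\theta,x}$ is measurable in $(\theta,x)$.
\end{assumption}

Eq.~\eqref{eq:hjb} is the usual ergodic optimality equation for the entropic risk. We set $\Lambda(\theta)=\theta\lambda(\theta)$ and $w=\sup_{\theta\in J}\|W_\theta\|$.

\begin{assumption}\label{ass:convex}
There is a $\kappa>0$ such that $\Lambda''\ge\kappa$ almost everywhere on $J$.
\end{assumption}

\begin{rem}\label{rem:local}
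We have $\Lambda''=2\lambda'+\theta\lambda''$. Hence, if Assumption~\ref{ass:erg} holds and $\lambda'(0)>0$, then Assumption~\ref{ass:convex} holds after $J$ and $\theta_+$ are made smaller. Convexity is thus only a condition on how far into the tail the results reach.
\end{rem}

The dynamics enter the proofs through the following quantities. For $\pi\in\Sol$ and an integer $n\ge0$, let
\[
\xi_n(\theta)=y_{n+1}-y_n+W_\theta(x_{n+1})-W_\theta(x_n)-\lambda(\theta),\qquad
\Delta_n(\theta)=\Ent_\theta\bigl(\xi_n(\theta)\mid\Ff_n\bigr).
\]
We compute $\Delta_n(\theta)$ for all $\theta$ from one regular conditional distribution of $(x_{n+1},y_{n+1})$ given $\Ff_n$, so that an $\Ff_n$-measurable $\theta$ may be substituted. The variables $\xi_n(\theta)$ are uniformly bounded.

\begin{lem}\label{lem:delta}
Suppose Assumption~\ref{ass:erg} holds. There is a $K>0$ such that, for all $\pi$ and $n$, almost surely, $\Delta_n\ge0$ on $J$, and $\Delta_n$, $|\Delta_n'|$ and the Lipschitz constant of $\Delta_n'$ are at most $K$. If, given $\Ff_n$, the control follows $a_\theta$ with law $P_{\theta,x_n}$ on $[n,n+1]$, where $\theta$ is $\Ff_n$-measurable and interior to $J$, then
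\begin{equation}\label{eq:quad}
\Delta_n(\theta')\le K(\theta'-\theta)^2\qquad\forall\theta'\in J .
\end{equation}
Moreover,
\begin{equation}\label{eq:entvalue}
\Bigl|\inf_{\pi\in\Sol}\Ent_\theta(y_T^\pi)-T\lambda(\theta)\Bigr|\le2w\qquad\forall\theta\in J,\ T>0 .
\end{equation}
\end{lem}

The proof is in the Appendix.

\subsection{Risk-aware objectives}

By a \emph{risk function} we mean a law invariant monetary functional on bounded random variables: $X\lest X'$ implies $\rho(X)\le\rho(X')$, and $\rho(X+m)=\rho(X)+m$ for $m\in\RR$. Convexity is not required. The \emph{regret} of a control is
\[
R_T(\pi,\rho)=\rho(y_T^\pi)-\inf_{\pi'\in\Sol}\rho(y_T^{\pi'}).
\]
We take $T\ge2$ to be an integer. Rounding the horizon or adding a bounded terminal cost changes every regret by $O(1)$.

We call $\rho$ \emph{tame} if for some $\ell\ge1$ and all bounded $X,X'$,
\begin{equation}\label{eq:tame}
|\rho(X)-\rho(X')|\le\ell\,(1+\|X\|+\|X'\|)^\ell\,\PP[X\ne X']^{1/\ell}.
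\end{equation}
Every risk function that is Lipschitz on some $L^p$, $p<\infty$, is tame. This includes the mean semi-deviation and all finite coherent risk functions on $L^p$. Distortion risk functions with a H\"older continuous distortion, concave or not, are also tame.

\section{A control that does not depend on the risk function}\label{sec:main}

Except in Theorem~\ref{thm:obstruct}, Assumptions~\ref{ass:erg} and~\ref{ass:convex} are in force in this section.

\paragraph*{The control}
Set
\begin{equation}\label{eq:consts}
\beta=\min\Bigl\{\frac12,\frac{\kappa}{8\theta_+K}\Bigr\},\qquad \chi=\frac{\kappa\beta}8,
\end{equation}
and fix a $\theta_-<0$ in the interior of $J$ with $|\theta_-|(2K+1)\le\chi/2$. Let
\[
I(v)=\max_{\theta_-\le\theta\le\theta_+}\{\theta v-\Lambda(\theta)\},\qquad v\in\RR,
\]
and let $\vartheta(v)=I'(v)$ be the maximizer. The function $\vartheta$ is the inverse of $\Lambda'$ on $[\Lambda'(\theta_-),\Lambda'(\theta_+)]$, is constant on either side of this interval, and is $\kappa^{-1}$-Lipschitz. The function $I$ is convex and non-negative, and it vanishes only at $\lambda(0)$.

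\begin{defn}
The control $\pi^*$ uses the action $a_{\theta_n}(x_t)$ for $t\in[n,n+1)$, where $\theta_0=0$ and $\theta_n=\vartheta(y_n/n)$ for $n\ge1$. It is constructed by concatenating the laws $P_{\theta_n,x_n}$. Its running cost is denoted $y^*$.
\end{defn}

\paragraph*{Cost distribution}
Let $\psi(v)=\sgn(v-\lambda(0))\sqrt{2I(v)}$, which is an increasing bijection of $\RR$. With $\mathsf N$ a standard normal variable, define
\[
Z_\tau=\tau\,\psi^{-1}(\mathsf N/\sqrt\tau),\qquad\tau>0 .
\]
The Gaussian tail bound gives
\begin{equation}\label{eq:tails}
\PP[Z_\tau>r]\le\E^{-\tau I(r/\tau)}\quad(r\ge\tau\lambda(0)),\qquad
\PP[Z_\tau\le r]\le\E^{-\tau I(r/\tau)}\quad(r\le\tau\lambda(0)).
\end{equation}
Since $\theta^2\lambda'(\theta)=\int_0^\theta s\Lambda''(s)\,\D s$, we have $\lambda'\ge\kappa/2$ on $J$. We put $\vl=\Lambda'(\theta_-/2)<\lambda(0)$ and fix any $\vu\in(\lambda(0),\lambda(\theta_+))$. Constants may depend on $\theta_-$ and $\vu$.

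\paragraph*{Main results}

\begin{thm}\label{thm:main}
Suppose Assumptions~\ref{ass:erg} and~\ref{ass:convex} hold. There is a constant $C$ such that, for all $T\ge2$,
\begin{align}
(Z_T\wedge T\vu)-C\log T&\lest y_T^\pi\qquad\forall\pi\in\Sol,\label{eq:lower}\\
y_T^*&\lest(Z_T\vee T\vl)+C\log T.\label{eq:upper}
\end{align}
\end{thm}

By Eq.~\eqref{eq:tails}, the two truncations act with probabilities at most $\E^{-TI(\vu)}$ and $\E^{-TI(\vl)}$. If the assumptions hold for arbitrarily large $\theta_+$, then any $\vu<\sup_\theta\lambda(\theta)$ can be reached by a suitable choice of $\theta_+$. Let $\bar Z_T=(Z_T\vee T\vl)\wedge T\vu$.

\begin{cor}\label{cor:risk}
Suppose Assumptions~\ref{ass:erg} and~\ref{ass:convex} hold. There is a constant $C$ such that the following hold for all $T\ge2$.

(i) For each $\pi\in\Sol$ there is a coupling under which
\[
\PP[y_T^*>y_T^\pi+C\log T]\le\E^{-TI(\vl)}+\E^{-TI(\vu)}.
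\]

(ii) We have
\[
R_T(\pi^*,\rho)\le C\log T,\qquad\Bigl|\inf_{\pi\in\Sol}\rho(y_T^\pi)-\rho(\bar Z_T)\Bigr|\le C\log T
\]
for $\rho=\VaR_u$ with $\E^{-TI(\vl)}\le u\le1-\E^{-TI(\vu)}$, for $\rho=\CVaR_u$ with $0\le u\le1-\E^{-TI(\vu)}$, and for every tame $\rho$. In the last case $C$ depends also on $\ell$.

(iii) We have $R_T(\pi^*,\Ent_\theta)\le C\log T$ for all $\theta\in[0,\theta_+]$.
\end{cor}

The inequality $\rho(y_T^*)\le\rho(y_T^\pi)+C\log T$ is preserved under mixtures of risk functions and under penalized suprema and infima. For example, if $m$ is a probability measure on $[0,\theta_+]$, then the optimal value for $\rho=\int\Ent_\theta\,m(\D\theta)$ is $T\int\lambda\,\D m+O(\log T)$, as if a different control could be used for each $\theta$.

The second theorem gives the two obstructions. It applies also to controls that are designed for the given horizon.

\begin{thm}\label{thm:obstruct}
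Suppose Assumption~\ref{ass:erg} holds.

(i) If $\Lambda$ is not convex on $[0,\theta_+]$, then
\[
\sup_{0\le\theta\le\theta_+}R_T(\pi,\Ent_\theta)\ge T/C-C\qquad\forall\pi\in\Sol,\ T\ge2 .
\]

(ii) Suppose there are a compact interval $J_0\subset(0,\theta_+]$ of positive length and a $\kappa_0>0$ such that, for all $\pi$ and $n$, almost surely,
\begin{equation}\label{eq:sep}
\Delta_n(\theta)+\Delta_n(\theta')\ge\kappa_0(\theta-\theta')^2\qquad\forall\theta,\theta'\in J_0 .
\end{equation}
Then $\sup_{\theta\in J_0}R_T(\pi,\Ent_\theta)\ge(\log T)/C-C$ for all $\pi\in\Sol$ and $T\ge2$.
\end{thm}

Condition \eqref{eq:sep} says that no behavior over a unit of time is optimal for two different parameters. It is verified for the follower problem in Section~\ref{sec:example}.

\paragraph*{Proofs of main results}

We use $S_\tau(r)=\PP[Z_\tau>r]$ as an approximation to the least probability of exceeding a budget $r$ in the remaining time $\tau$. For the lower bound we also need a version that vanishes for large budgets.

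\begin{lem}\label{lem:profile}
(i) The function $S$ is $C^1$ on $(0,\infty)\times\RR$. Its density $p=-\partial_rS$ is positive, $\log p_\tau$ is Lipschitz, and
\begin{equation}\label{eq:S}
\partial_\tau S_\tau(r)=\lambda(\vartheta(r/\tau))\,p_\tau(r),\qquad
|\partial_r\log p_\tau(r)+\vartheta(r/\tau)|\le C/\tau\quad\text{a.e.}
\end{equation}
The ratio of $p_\tau(r)$ to $\tau^{-1/2}\E^{-\tau I(r/\tau)}$ is bounded above, and is bounded away from zero for $r/\tau$ in any bounded set.

(ii) Let $\hat v=\lambda(\theta_+)$. There are a $C^1$ function $\tilde S_\tau(r)\in[0,1]$ and a Lipschitz function $\tilde\vartheta:\RR\to[\theta_-,\theta_+]$, constant near $-\infty$ and near $+\infty$, with the following properties. We have $\tilde S=S$ for $r\le\tau\vu$ and $\tilde S=0$ for $r\ge\tau\hat v$. For $r<\tau\hat v$ and $\tau\ge C$, the density $\tilde p=-\partial_r\tilde S$ is positive and locally Lipschitz, and
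\begin{equation}\label{eq:Stilde}
\partial_\tau\tilde S_\tau(r)\le\lambda(\tilde\vartheta(r/\tau))\,\tilde p_\tau(r),\qquad
-\partial_r\log\tilde p_\tau(r)\ge\tilde\vartheta(r/\tau)-C/\tau\quad\text{a.e.}
\end{equation}
\end{lem}

\begin{proof}
(\emph{i}) For $v=\Lambda'(\theta)$ with $\theta\in[\theta_-,\theta_+]$ we have $I(v)=\theta^2\lambda'(\theta)$. Hence
\[
\psi'(v)=\vartheta(v)/\psi(v)=(2\lambda'(\vartheta(v)))^{-1/2},
\]
and the last expression is valid also at $v=\lambda(0)$ by continuity. Outside this range of $v$, the derivative $(\log\psi')'=-\vartheta/(2I)$ is bounded and $\psi'$ decreases away from the range. So $\psi'$ is positive and bounded, and $\log\psi'$ is Lipschitz on $\RR$.

Put $v=r/\tau$. Differentiating $S_\tau(r)=\PP[\mathsf N>\sqrt\tau\psi(v)]$ gives
\begin{equation}\label{eq:formulas}
p_\tau(r)=\frac{\psi'(v)}{\sqrt{2\pi\tau}}\E^{-\tau I(v)},\qquad
\partial_\tau S=\Bigl(v-\frac{\psi(v)}{2\psi'(v)}\Bigr)p,\qquad
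-\partial_r\log p=I'(v)-\frac{(\log\psi')'(v)}\tau .
\end{equation}
For $v\ne\lambda(0)$ we have $\psi/(2\psi')=I/I'=v-\lambda(\vartheta(v))$. The claims follow.

(\emph{ii}) For $v<\hat v$ let $\tilde I(v)=I(v)+(v-\vu)_+^2/(\hat v-v)$. Define $\tilde\psi$ and $\tilde S$ from $\tilde I$ as $\psi$ and $S$ were defined from $I$, and let $\tilde\vartheta=\tilde I'\wedge\theta_+$. For $v\ge\hat v$ set $\tilde S=0$ and $\tilde\vartheta=\theta_+$. Eq.~\eqref{eq:formulas} holds for the new functions on $v<\hat v$, and nothing has changed for $v\le\vu$.

On $(\vu,\hat v)$, with $d=\hat v-\vu$,
\[
\tilde I'=\vartheta-1+\frac{d^2}{(\hat v-v)^2}\ge\frac{(\vartheta(\vu)\wedge1)\,d^2}{(\hat v-v)^2},\qquad
0\le\tilde I''\le\frac1\kappa+\frac{2d^2}{(\hat v-v)^3}\le C(\tilde I')^2 .
\]
In particular $\tilde\vartheta$ reaches $\theta_+$ before $\hat v$, and so it is Lipschitz. The factor $\E^{-\tau\tilde I}$ makes $\tilde S$ and its first derivatives vanish as $v\uparrow\hat v$, so $\tilde S$ is $C^1$. Next, $(\log\tilde\psi')'\le\tilde I''/\tilde I'\le C\tilde I'$. For $\tau\ge C$ this gives $-\partial_r\log\tilde p\ge(1-C/\tau)\tilde I'\ge(1-C/\tau)\tilde\vartheta$, which proves the second inequality in \eqref{eq:Stilde}.

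For the first, let $\theta=\tilde I'(v)>0$. We must show that $v-\tilde I(v)/\theta\le\lambda(\theta\wedge\theta_+)$. If $\theta\le\theta_+$, this follows from $\theta v-\tilde I(v)\le\theta v-I(v)\le\Lambda(\theta)$. If $\theta>\theta_+$, it follows from $v<\hat v=\lambda(\theta_+)$.
\end{proof}

We record an elementary estimate. For $\eta=\vartheta$ or $\eta=\tilde\vartheta$ and each $B$, there is a $C$ such that
\begin{equation}\label{eq:slow}
\Bigl|\eta\Bigl(\frac{r+s}{\tau+t}\Bigr)-\eta\Bigl(\frac r\tau\Bigr)\Bigr|\le\frac C\tau\qquad\forall r\in\RR,\ \tau\ge2,\ |s|\le B,\ |t|\le1 .
\end{equation}
Indeed, if $|r/\tau|$ is large, both arguments lie in a half-line on which $\eta$ is constant. Otherwise they differ by $O(1/\tau)$. We shall also use that $(\tau,r)\mapsto\tau I(r/\tau)$ has the bounded gradient $(-\Lambda(\theta),\theta)$, where $\theta=\vartheta(r/\tau)$.

The state is brought in through the entropic relative value function, at the parameter selected by the remaining budget:
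\[
V_\tau(r,x)=S_\tau\bigl(r-W_{\vartheta(r/\tau)}(x)\bigr),\qquad
\tilde V_\tau(r,x)=\tilde S_\tau\bigl(r-W_{\tilde\vartheta(r/\tau)}(x)\bigr).
\]
The next lemma expresses the one-step error as a shift of the budget. This is what makes the estimates uniform over probability levels.

\begin{lem}\label{lem:step}
For each $B\ge1$ there are a constant $C_1$ and an integer $\tau_1\ge C_1\vee2$ with the following property. Let $\pi\in\Sol$ and $\tau>\tau_1$. Let $r$ and $\delta$ be $\Ff_n$-measurable with $|\delta|\le B$, and put $r'=r-(y_{n+1}-y_n)+\delta$. Then
\begin{align}
\EE[V_{\tau-1}(r',x_{n+1})\mid\Ff_n]&\le V_\tau(r,x_n)&&\text{on }\{\delta\ge\Delta_n(\vartheta(r/\tau))+C_1/\tau\},\label{eq:super}\\
\EE[\tilde V_{\tau-1}(r',x_{n+1})\mid\Ff_n]&\ge\tilde V_\tau(r,x_n)&&\text{on }\{\delta\le-C_1/\tau\},\label{eq:sub}\\
|V_{\tau-1}(r',x_{n+1})-V_\tau(r,x_n)|&\le C_1\E^{-\tau I(r/\tau)}.\label{eq:crude}
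\end{align}
\end{lem}

\begin{proof}
We first recall Pratt's comparison. Let $X$ be bounded, and let $u$ be non-decreasing and $C^1$ on $\RR$. Suppose $\E^{-(\theta+\epsilon)s}u'(s)$ is non-increasing for $|s|\le\|X\|$, where $\epsilon\ge0$. On that interval, $u$ is then a concave function of $\int_0^s\E^{(\theta+\epsilon)t}\D t$. Jensen's inequality and Eq.~\eqref{eq:entint} give
\begin{equation}\label{eq:pratt}
\EE[u(X)]\le u(\Ent_{\theta+\epsilon}(X))\le u\bigl(\Ent_\theta(X)+\epsilon\|X\|^2\bigr).
\end{equation}
In the same way, if $\E^{-(\theta-\epsilon)s}u'(s)$ is non-decreasing, then $\EE[u(X)]\ge u(\Ent_\theta(X)-\epsilon\|X\|^2)$.

We take $\tau_1$ so large that each of the finitely many shifts of the form $C/\tau$ below is at most one. All arguments of $S$ then lie within a fixed distance of $r$, and Eq.~\eqref{eq:slow} applies to them.

Let $\theta=\vartheta(r/\tau)$ and $\hat r=r-W_\theta(x_n)$. By Eq.~\eqref{eq:slow} and the Lipschitz continuity of $\theta\mapsto W_\theta$,
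\[
r'-W_{\vartheta(r'/(\tau-1))}(x_{n+1})=\hat r-\lambda(\theta)+\delta-\xi_n(\theta)+O(1/\tau).
\]
Thus $V_{\tau-1}(r',x_{n+1})\le u(\xi_n(\theta))$, where $u(s)=S_{\tau-1}(\hat r-\lambda(\theta)+\delta-C/\tau-s)$. By Eqs.~\eqref{eq:S} and \eqref{eq:slow}, $(\log u')'\le\theta+C/\tau$ on a bounded interval containing the range of $\xi_n(\theta)$. Applying Eq.~\eqref{eq:pratt} to the conditional distribution, we get
\begin{equation}\label{eq:space}
\EE[V_{\tau-1}(r',x_{n+1})\mid\Ff_n]\le S_{\tau-1}\bigl(\hat r-\lambda(\theta)+\delta-\Delta_n(\theta)-C/\tau\bigr).
\end{equation}
Next, for $|\mu-\lambda(\theta)|\le1$ and $t\in[0,1]$, Eqs.~\eqref{eq:S} and \eqref{eq:slow} give
\[
\frac{\D}{\D t}S_{\tau-t}(\hat r-t\mu)=\bigl(\mu-\lambda(\theta)+O(1/\tau)\bigr)\,p_{\tau-t}(\hat r-t\mu).
\]
This is non-positive for $\mu=\lambda(\theta)-C/\tau$. Hence $S_{\tau-1}(\hat r-\lambda(\theta)+C/\tau)\le S_\tau(\hat r)=V_\tau(r,x_n)$. Together with Eq.~\eqref{eq:space}, this proves Eq.~\eqref{eq:super} for $C_1$ large enough.

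For Eq.~\eqref{eq:sub}, take $\theta=\tilde\vartheta(r/\tau)$, define $\hat r$ accordingly, and let $u(s)=\tilde S_{\tau-1}(\hat r-\lambda(\theta)+\delta+C/\tau-s)$. Then $u'$ vanishes on a left half-line. To the right of it, $(\log u')'\ge\theta-C/\tau$ on the relevant bounded interval, by Eq.~\eqref{eq:Stilde}. The second form of Pratt's comparison and $\Delta_n\ge0$ give
\[
\EE[\tilde V_{\tau-1}(r',x_{n+1})\mid\Ff_n]\ge\tilde S_{\tau-1}\bigl(\hat r-\lambda(\theta)+\delta+C/\tau\bigr).
\]
By the first inequality in \eqref{eq:Stilde}, the function $t\mapsto\tilde S_{\tau-t}(\hat r-t\mu)$ is non-decreasing for $\mu=\lambda(\theta)+C/\tau$. This proves Eq.~\eqref{eq:sub}.

Finally, by Lemma~\ref{lem:profile}(\emph{i}) and the Lipschitz continuity of $\tau I(r/\tau)$, the gradient of $S$ is $O(\E^{-\tau I(r/\tau)})$ on the segment joining the two points at which $S$ is evaluated in Eq.~\eqref{eq:crude}. This proves that estimate.
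\end{proof}

From here on we write $\tau_n=T-n$. Since $0\le y_T\le\bar cT$, both assertions of Theorem~\ref{thm:main} are trivial for bounded $T$, and we may suppose that $T$ is large.

\begin{proof}[Proof of Theorem~\ref{thm:main}, Eq.~\eqref{eq:lower}]
Apply Lemma~\ref{lem:step} with $B=1$. Fix $\pi\in\Sol$ and $z\in\RR$, and let
\[
N=T-\tau_1,\qquad r_n=z-y_n-\sum_{k<n}C_1/\tau_k .
\]
By Eq.~\eqref{eq:sub}, $\tilde V_{\tau_n}(r_n,x_n)$, $n\le N$, is a submartingale with values in $[0,1]$. Its initial value is at least $\tilde S_T(z+w)$. Its final value is zero unless $r_N-w<\tau_1\hat v$, and in that case $y_T\ge y_N>z-C\log T$. Therefore
\[
\PP[y_T>z-C\log T]\ge\tilde S_T(z+w)\ge\PP[Z_T\wedge T\vu>z+w].
\]
As $z$ is arbitrary, this is Eq.~\eqref{eq:lower}.
\end{proof}

For the upper bound there is a further difficulty. A controller who wishes to stay below a threshold $z$ should use the parameter
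\[
b_n=\vartheta\bigl((z-y_n)/\tau_n\bigr),
\]
whereas $\pi^*$ does not know $z$ and uses $\theta_n$. The next lemma shows that, on the paths that matter for the threshold $z$, the accumulated mismatch $D_n=\sum_{k\le n}(b_k-\theta_k)^2$ is of order $\log T$.

\begin{lem}\label{lem:track}
Under $\pi^*$, for all $z\in\RR$ and $0\le n<T$, and with $nI(y_n/n)=0$ for $n=0$,
\begin{align}
\EE\bigl[\E^{nI(y_n/n)}\bigr]&\le T^C,\label{eq:forward}\\
\EE\bigl[\exp\bigl(\chi D_n-\tau_nI((z-y_n)/\tau_n)\bigr)\bigr]&\le T^C\E^{-TI(z/T)}.\label{eq:track}
\end{align}
The constant does not depend on $z$.
\end{lem}

\begin{proof}
Let $\zeta_n=(1-\beta)\theta_n+\beta b_n$ and
\[
\Psi_n=(1-\beta)\,nI(y_n/n)-\beta\,\tau_nI\bigl((z-y_n)/\tau_n\bigr)+\zeta_nW_{\zeta_n}(x_n).
\]
Put $\epsilon_n=1/(n+1)+1/\tau_n$. For $n\le T-2$, Eq.~\eqref{eq:slow} gives $\zeta_{n+1}-\zeta_n=O(\epsilon_n)$. With the formula for the gradient of $\tau I(r/\tau)$, it also gives
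\[
\Psi_{n+1}-\Psi_n=\zeta_n\xi_n(\zeta_n)+\Lambda(\zeta_n)-(1-\beta)\Lambda(\theta_n)-\beta\Lambda(b_n)+O(\epsilon_n).
\]
For $n\le1$ the terms involving $nI(y_n/n)$ and $\theta_n$ are bounded, which suffices. By Eq.~\eqref{eq:quad}, $\Delta_n\ge0$ and strong convexity,
\begin{gather*}
\log\EE[\E^{\zeta_n\xi_n(\zeta_n)}\mid\Ff_n]=\zeta_n\Delta_n(\zeta_n)\le\theta_+K\beta^2(b_n-\theta_n)^2,\\
\Lambda(\zeta_n)-(1-\beta)\Lambda(\theta_n)-\beta\Lambda(b_n)\le-\tfrac12\kappa\beta(1-\beta)(b_n-\theta_n)^2 .
\end{gather*}
The loss is quadratic in $\beta$ and the gain is linear. With the choices in Eq.~\eqref{eq:consts},
\[
\log\EE[\E^{\Psi_{n+1}-\Psi_n}\mid\Ff_n]\le-\chi(b_n-\theta_n)^2+C\epsilon_n .
\]
Now $\sum_n\epsilon_n=O(\log T)$, $\Psi_0=-\beta TI(z/T)+O(1)$, and the last term of $D_n$ is bounded. Hence
\[
\EE[\E^{\Psi_n+\chi D_n}]\le T^C\E^{-\beta TI(z/T)} .
\]
Convexity of $I$ gives $nI(y_n/n)\ge TI(z/T)-\tau_nI((z-y_n)/\tau_n)$. Inserting this in $\Psi_n$ proves Eq.~\eqref{eq:track}. The same computation with $\beta$ and $\chi$ replaced by zero proves Eq.~\eqref{eq:forward}.
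\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Eq.~\eqref{eq:upper}]
We work under $\pi^*$. Since $y_T\le\bar cT$, it suffices to prove
\begin{equation}\label{eq:goal}
\PP[y_T>z+C\log T]\le S_T(z)\qquad\forall z\in[T\vl,T\bar c].
\end{equation}
Fix such a $z$, and write $Q=\E^{-TI(z/T)}$. All estimates below are uniform in $z$.

\emph{Step 1: an allowance for the mismatch.}
Take $C_1$ and $\tau_1$ from Lemma~\ref{lem:step} with $B=2+2K(\theta_+-\theta_-)^2$. For a constant $h_1\ge1$ to be chosen, set
\[
m=h_1\log T,\qquad L=w+1+C_1\log T+(2K+1)m,\qquad
\tau_*=\Bigl\lceil m+\frac{2KL^2}{\kappa^2m}\Bigr\rceil,\qquad N=T-\tau_* .
\]
Both $L$ and $\tau_*$ are of order $\log T$. For large $T$ we therefore have $N\ge1$, and $\tau_*$ exceeds the threshold of Lemma~\ref{lem:step}. Define
\begin{gather*}
\delta_n=\frac{C_1}{\tau_n}+\frac{2KL^2}{\kappa^2\tau_n^2}+2K(b_n-\theta_n)^2\mathbf 1_{\{D_n\le m\}}\qquad(n<N),\\
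A_n=w+1+\sum_{k<n}\delta_k,\qquad r_n=z-y_n+A_n,\qquad U_n=V_{\tau_n}(r_n,x_n)\qquad(n\le N).
\end{gather*}
The three terms of $\delta_n$ sum over $n<N$ to at most $C_1\log T$, $m$ and $2Km$, respectively. Hence $0\le A_n\le L$. The first two terms are at most one, so $0\le\delta_n\le B$.

\emph{Step 2: $U$ is almost a supermartingale.}
We have $|\vartheta(r_n/\tau_n)-b_n|\le L/(\kappa\tau_n)$. By Eq.~\eqref{eq:quad},
\[
\Delta_n(\vartheta(r_n/\tau_n))\le\frac{2KL^2}{\kappa^2\tau_n^2}+2K(b_n-\theta_n)^2 .
\]
So Eq.~\eqref{eq:super} gives $\EE[U_{n+1}\mid\Ff_n]\le U_n$ on the $\Ff_n$-measurable event $\{D_n\le m\}$. On its complement we use Eq.~\eqref{eq:crude}. Since $I'\ge\theta_-$ and $0\le A_n\le L$,
\[
|U_{n+1}-U_n|\mathbf 1_{\{D_n>m\}}\le C_1\E^{|\theta_-|L-\chi m}\exp\bigl(\chi D_n-\tau_nI((z-y_n)/\tau_n)\bigr).
\]
By the choice of $\theta_-$, we have $|\theta_-|L\le\chi m/2+C\log T$ with $C$ independent of $h_1$. Also $U_0\le S_T(z+1)$. Summing over $n$ and using Eq.~\eqref{eq:track}, we obtain $\EE[U_N]\le S_T(z+1)+T^{C-\chi h_1/2}Q$, where $C$ is still independent of $h_1$. We fix $h_1$ so large that
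\begin{equation}\label{eq:UN}
\EE[U_N]\le S_T(z+1)+Q/T .
\end{equation}

\emph{Step 3: the terminal value.}
Let $F=\{y_N>z+h_2\log T\}$. We have $1-U_N\le1-S_{\tau_*}(r)$ with $r=z-y_N+L+w$. If $h_2$ is large, then $r\le\tau_*\lambda(0)$ on $F$, and Eq.~\eqref{eq:tails} gives
\[
1-U_N\le\E^{-\theta_-r+\tau_*\Lambda(\theta_-)}\le T^C\E^{\theta_-(y_N-z)}\quad\text{on }F .
\]
Let $\theta=\vartheta(z/T)$. As $z\ge T\vl$, we have $\theta\ge\theta_-/2$, and so
\[
\E^{\theta_-(y_N-z)}\le T^{-|\theta_-|h_2/2}\E^{\theta(y_N-z)}\quad\text{on }F .
\]
By Eq.~\eqref{eq:forward} and $T-N=O(\log T)$,
\[
\EE[\E^{\theta(y_N-z)}]\le\E^{N\Lambda(\theta)-\theta z}\,\EE[\E^{NI(y_N/N)}]\le T^CQ .
\]
These constants do not depend on $h_2$. For $h_2$ large we thus have $\EE[(1-U_N)\mathbf 1_F]\le Q/T$, and Eq.~\eqref{eq:UN} gives
\[
\PP[F]\le S_T(z+1)+2Q/T .
\]
By Lemma~\ref{lem:profile}(\emph{i}), $S_T(z)-S_T(z+1)\ge Q/(C\sqrt T)$. Hence $\PP[F]\le S_T(z)$ for large $T$. Since $y_T\le y_N+\bar c\tau_*$, Eq.~\eqref{eq:goal} follows.
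\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
Write $Z^-=Z_T\wedge T\vu$ and $Z^+=Z_T\vee T\vl$, so that $Z^-\le\bar Z_T\le Z^+$. By Eq.~\eqref{eq:tails} and the convexity of $I$, for $s\ge0$,
\begin{equation}\label{eq:exptails}
\PP[Z_T>T\vu+s]\le\E^{-TI(\vu)-\vartheta(\vu)s},\qquad\PP[Z_T\le T\vl-s]\le\E^{-TI(\vl)-|\theta_-|s/2}.
\end{equation}

(\emph{i}) Realize $y_T^*$, $y_T^\pi$ and $Z_T$ as their quantile functions evaluated at one uniform variable. By Theorem~\ref{thm:main},
\begin{equation}\label{eq:chain}
y_T^*-C\log T\le\bar Z_T\le y_T^\pi+C\log T\quad\text{on }\{T\vl\le Z_T\le T\vu\},
\end{equation}
and Eq.~\eqref{eq:exptails} bounds the probability of the complement.

(\emph{ii}) For tame $\rho$, replace the outer variables in Eq.~\eqref{eq:chain} by $\bar Z_T$ on the exceptional event. By Eq.~\eqref{eq:tame}, this changes their risks by $O(1)$. Monotonicity then gives both claims.

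In the other two cases it suffices, by Theorem~\ref{thm:main}, to show $\rho(Z^+)-\rho(Z^-)\le C$. For $\VaR_u$ the difference is zero. For $\CVaR_u$, note that $Z^+-Z^-=(Z_T-T\vu)_++(T\vl-Z_T)_+$ and that the second term is non-increasing in $Z_T$. The difference is therefore at most
\[
\frac{\EE[(Z_T-T\vu)_+]}{1-u}+\EE[(T\vl-Z_T)_+]\le\frac1{\vartheta(\vu)}+\frac2{|\theta_-|}.
\]

(\emph{iii}) The case $\theta=0$ is that of $\CVaR_0$. Let $\bar\theta=\min\{\vartheta(\vu)/2,\,I(\vu)/(\vu-\lambda(0))\}$. For $0<\theta\le\bar\theta$, Eq.~\eqref{eq:exptails} gives
\[
\EE[\E^{\theta Z^+}]-\EE[\E^{\theta Z^-}]\le C\theta\bigl(\E^{\theta T\vl}+\E^{T(\theta\vu-I(\vu))}\bigr)\le C\theta\E^{\theta T\lambda(0)} .
\]
The median of $Z_T$ is $T\lambda(0)$, so $\EE[\E^{\theta Z^-}]\ge\frac12\E^{\theta T\lambda(0)}$. Thus $\Ent_\theta(Z^+)-\Ent_\theta(Z^-)\le C$, and Theorem~\ref{thm:main} applies. For $\bar\theta\le\theta\le\theta_+$, Eq.~\eqref{eq:forward} with horizon $T+1$ gives $\EE[\E^{\theta y_T^*}]\le T^C\E^{T\Lambda(\theta)}$. The claim then follows from Eq.~\eqref{eq:entvalue}.
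\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obstruct}]
(\emph{i}) By continuity, there are $\theta',\theta''\in(0,\theta_+]$ and $s\in(0,1)$ such that $\theta=s\theta'+(1-s)\theta''$ satisfies $\Lambda(\theta)>s\Lambda(\theta')+(1-s)\Lambda(\theta'')$. Let $R$ be the larger of the regrets of $\pi$ at $\theta'$ and $\theta''$. By Eq.~\eqref{eq:entvalue} and H\"older's inequality,
\[
T\Lambda(\theta)-2w\theta\le\log\EE[\E^{\theta y_T}]\le T\bigl(s\Lambda(\theta')+(1-s)\Lambda(\theta'')\bigr)+\theta(R+2w).
\]
This gives the linear lower bound on $R$.

(\emph{ii}) For $\theta\in J_0$, the process $M_n^\theta=\exp\bigl(\theta\sum_{k<n}(\xi_k(\theta)-\Delta_k(\theta))\bigr)$ is a martingale with mean one. By Eq.~\eqref{eq:entvalue}, and Jensen's inequality under the measure with density $M_T^\theta$,
\begin{equation}\label{eq:jensen}
R_T(\pi,\Ent_\theta)+4w\ge\frac1\theta\log\EE\Bigl[M_T^\theta\,\E^{\theta\sum_{n<T}\Delta_n(\theta)}\Bigr]\ge\sum_{n<T}e_n(\theta),\qquad e_n(\theta):=\EE[M_n^\theta\Delta_n(\theta)].
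\end{equation}
By Lemma~\ref{lem:delta}, $\theta\mapsto\log M_n^\theta$ has a $Cn$-Lipschitz derivative. Hence
\[
(M_n^\theta M_n^{\theta'})^{1/2}\ge M_n^{(\theta+\theta')/2}\E^{-Cn(\theta-\theta')^2}.
\]
Since $\EE[M_n^\theta\vee M_n^{\theta'}]\le2$, the Cauchy--Schwarz inequality gives $\EE[M_n^\theta\wedge M_n^{\theta'}]\ge\frac12\E^{-2Cn(\theta-\theta')^2}$.

Let $n\ge1$, let $\theta$ lie in the left half of $J_0$, and take $\theta'=\theta+|J_0|/(2\sqrt n)$. Eq.~\eqref{eq:sep} gives $e_n(\theta)+e_n(\theta')\ge1/(Cn)$. Integrating over $\theta$ yields $\int_{J_0}e_n(\theta)\,\D\theta\ge1/(Cn)$. Summing over $n$ and using Eq.~\eqref{eq:jensen} completes the proof.
\end{proof}

\section{Example: diffusions on a torus}\label{sec:example}

Let $\XX=\RR^d/(2\pi\mathbb Z)^d$, let $\Ac$ be a compact convex subset of a Euclidean space, and let
\[
Gf(x,a)=\tfrac12\tr\bigl(\Sigma(x)\nabla^2f(x)\bigr)+\bigl(b(x)+F(x)a\bigr)\cdot\nabla f(x),\qquad\mathcal D(G)=C^2(\XX).
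\]
We suppose that $\Sigma$, $b$, $F$ and $c\ge0$ are smooth, that $\Sigma$ is uniformly positive definite, and that $c$ is uniformly strongly convex in $a$. Eq.~\eqref{eq:hjb} becomes
\begin{equation}\label{eq:pde}
\tfrac12\tr(\Sigma\nabla^2W)+H(x,\nabla W)+\tfrac\theta2\nabla W\cdot\Sigma\nabla W=\lambda,\qquad H(x,p)=\min_{a\in\Ac}\{(b+Fa)\cdot p+c\}.
\end{equation}

\begin{prop}\label{prop:torus}
In this model Assumption~\ref{ass:erg} holds for every $\theta_+$ and $J$. The map $\theta\mapsto W_\theta$ is $C^1$ into $C^1(\XX)$, and $\dot W=\partial_\theta W_\theta$ satisfies
\begin{equation}\label{eq:lin}
\mathcal L_\theta\dot W+\tfrac12\nabla W_\theta\cdot\Sigma\nabla W_\theta=\lambda'(\theta)\quad\text{a.e.},
\end{equation}
where $\mathcal L_\theta=\tfrac12\tr(\Sigma\nabla^2)+(\nabla_pH(x,\nabla W_\theta)+\theta\Sigma\nabla W_\theta)\cdot\nabla$. If $\min_ac(\cdot,a)$ is not constant, then $\lambda'>0$ everywhere, and Theorem~\ref{thm:main} and Corollary~\ref{cor:risk} hold for some $\theta_+>0$.
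\end{prop}

The proof is in the Appendix. We now specialize to the \emph{follower problem}
\[
Gf=\tfrac12\sigma^2\tr\nabla^2f+a\cdot\nabla f,\qquad c(x,a)=q(x)+\gamma|a|^2,
\]
where $\sigma,\gamma>0$, the function $q\ge0$ is smooth and not constant, and $0$ is interior to $\Ac\subset\RR^d$. The dynamics and the cost rate of the example in \cite{IH} correspond to $d=1$ and $q(x)=1-\cos x$.

\begin{prop}\label{prop:follower}
In the follower problem the following hold.

(i) Every $\theta^\circ>0$ has a compact neighborhood $J_0$ on which Eq.~\eqref{eq:sep} holds. Hence the order $\log T$ in Corollary~\ref{cor:risk}(iii) is optimal.

(ii) Let $\theta\ne\theta'$ lie in such a $J_0$. If $\pi_t$ is a function of $(t,x_t)$ only, then
\[
R_T(\pi,\Ent_\theta)+R_T(\pi,\Ent_{\theta'})\ge T/C-C .
\]

(iii) For any given $J$, Assumption~\ref{ass:convex} holds if $\gamma$ is large enough. If instead $\gamma$ is small enough and $\Ac$ is then taken large enough, $\Lambda$ is not convex on $[0,\infty)$.
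\end{prop}

\begin{proof}
Under any control, $x$ is the projection of $\sigma$ times an $(\Ff_t)$-Brownian motion with a bounded drift. The Girsanov density that removes the drift on $[n,n+1]$ has a bounded conditional second moment. The Cauchy--Schwarz inequality and the positivity of the heat kernel therefore give, for Borel $\phi\ge0$,
\begin{equation}\label{eq:minor}
\EE[\phi(x_t)\mid\Ff_n]\ge\frac1C\Bigl(\int_\XX\sqrt\phi\,\D x\Bigr)^2,\qquad t\in[n+\tfrac12,n+1].
\end{equation}

(\emph{i}) Here $a_\theta$ is the projection of $-\nabla W_\theta/(2\gamma)$ onto $\Ac$, and $g_\theta(x,a)\ge\gamma|a-a_\theta(x)|^2$. Let $\Gamma^\theta$ and $\mathsf m^\theta$ be as in Eq.~\eqref{eq:mart} of the Appendix. The ratio $\mathsf m^\theta_{n+1}/\mathsf m^\theta_n$ has conditional mean one and is bounded away from zero. For $\theta>0$, Jensen's inequality gives
\[
\Delta_n(\theta)=\frac1\theta\log\EE\Bigl[\frac{\mathsf m_{n+1}^\theta}{\mathsf m_n^\theta}\E^{\theta(\Gamma_{n+1}^\theta-\Gamma_n^\theta)}\Bigm|\Ff_n\Bigr]\ge\frac1C\,\EE[\Gamma_{n+1}^\theta-\Gamma_n^\theta\mid\Ff_n].
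\]
Since $g_\theta+g_{\theta'}\ge\frac\gamma2|a_\theta-a_{\theta'}|^2$, Eq.~\eqref{eq:minor} yields $\Delta_n(\theta)+\Delta_n(\theta')\ge\|a_\theta-a_{\theta'}\|_{L^1}^2/C$.

On a small ball $O$ around a maximum point of $W_{\theta^\circ}$, we have $a_\theta=-\nabla W_\theta/(2\gamma)$ for all $\theta$ near $\theta^\circ$. If $\nabla\dot W$ vanished on $O$ at $\theta^\circ$, Eq.~\eqref{eq:lin} would give $\frac12\sigma^2|\nabla W_{\theta^\circ}|^2=\lambda'(\theta^\circ)>0$ on $O$. This is false at the maximum point. Hence $\|a_\theta-a_{\theta'}\|_{L^1}\ge|\theta-\theta'|/C$ near $\theta^\circ$, which proves Eq.~\eqref{eq:sep}.

(\emph{ii}) By Girsanov's theorem, the conditional law of $(x_{n+1},y_{n+1}-y_n)$ given $\Ff_n$ now depends only on $(n,x_n)$. So $\Delta_n(\theta)=\phi_n^\theta(x_n)$ for a Borel function $\phi_n^\theta\ge0$. By Eqs.~\eqref{eq:sep} and \eqref{eq:minor}, $\phi_n^\theta+\phi_n^{\theta'}\ge\kappa_0(\theta-\theta')^2$ Lebesgue almost everywhere for $n\ge1$. The ratio $M_n^\theta/M_{n-1}^\theta$ is bounded away from zero, so conditioning on $\Ff_{n-1}$ in Eq.~\eqref{eq:minor} gives $e_n(\theta)\ge(\int(\phi_n^\theta)^{1/2}\D x)^2/C$. Thus $e_n(\theta)+e_n(\theta')\ge1/C$, and Eq.~\eqref{eq:jensen} proves the claim.

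(\emph{iii}) Let $\Lambda_0(s)=s\lambda_0(s)$ be the principal eigenvalue of $\frac12\sigma^2\tr\nabla^2+sq$, with eigenfunction $\E^{sW_s^0}$. These depend analytically on $s$. Since $q$ is not constant, the second order perturbation formula gives $\Lambda_0''>0$. Let $\theta_\gamma=1/(2\gamma\sigma^2)$ and $s=\theta-\theta_\gamma$. Whenever $-\nabla W^0_s/(2\gamma)$ takes values in $\Ac$, the pair $(W_s^0,\lambda_0(s))$ solves Eq.~\eqref{eq:pde}. On any interval of such $\theta$,
\[
\Lambda(\theta)=\Lambda_0(s)+\theta_\gamma\lambda_0(s),\qquad\Lambda''(\theta)=\Lambda_0''(s)+\theta_\gamma\lambda_0''(s).
\]
For fixed $J$ and large $\gamma$, this formula applies on $J$ and $\Lambda''$ is positive there. On the other hand, $\lambda_0$ is bounded and not constant on $\RR$, so $\lambda_0''(s)<0$ for some $s$. For small $\gamma$ and large $\Ac$ we then have $s+\theta_\gamma>0$ and $\Lambda''(s+\theta_\gamma)<0$.
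\end{proof}

Part (\emph{i}) also shows that, in the follower problem, no choice of controls achieves Corollary~\ref{cor:risk}(\emph{i}) with a shift $o(\log T)$. Such a coupling, with exceptional probability $O(\E^{-rT})$, would give regret $o(\log T)$ for $\Ent_\theta$, uniformly on compact subsets of $0<\theta<r/\bar c$.

\section{Conclusions}\label{sec:concl}

Under Assumptions~\ref{ass:erg} and~\ref{ass:convex}, the long-horizon risk-aware problem reduces, up to $O(\log T)$ and for the risk functions of Corollary~\ref{cor:risk}, to a one-parameter family of stationary equations on the original state space. The risk function is needed to evaluate the optimum, but not to find the control. The running cost, which \cite{IH} identified as sufficient memory, selects the risk parameter. In the follower problem it lowers the simultaneous regret from order $T$ to the optimal order $\log T$.

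We have not treated discounting, unbounded costs, or constraints on the state-action marginals. Nor do the results cover risk functions, such as the essential supremum, that are governed by events rarer than those in Theorem~\ref{thm:main}. The optimal order of the regret when $\Lambda$ is convex but not strongly convex is left open.

\appendix
\section{Proofs and auxiliary results}

\subsection{Proofs for Section~\ref{sec:model}}

\begin{proof}[Proof of Lemma~\ref{lem:delta}]
Let
\begin{equation}\label{eq:mart}
\Gamma_t^\theta=\int_0^t\!\!\int_\Ac g_\theta(x_s,a)\,\pi_s(\D a)\,\D s,\qquad
\mathsf m_t^\theta=\exp\bigl(\theta[\,y_t+W_\theta(x_t)-W_\theta(x_0)-\lambda(\theta)t-\Gamma_t^\theta\,]\bigr).
\end{equation}
Up to the factor $\E^{-\theta W_\theta(x_0)}$, the process $\mathsf m^\theta$ equals
\[
(1+\theta f_\theta(x_t))\exp\Bigl(-\int_0^t\!\!\int_\Ac\frac{\theta Gf_\theta(x_s,a)}{1+\theta f_\theta(x_s)}\,\pi_s(\D a)\,\D s\Bigr).
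\]
It is bounded on bounded time intervals, and integration by parts shows that it is a martingale; cf.\ \cite[Section 4.3]{EK}. For $\theta=0$, the expression in square brackets in Eq.~\eqref{eq:mart} is a martingale. In both cases,
\[
\Ent_\theta\bigl(\xi_n(\theta)-(\Gamma_{n+1}^\theta-\Gamma_n^\theta)\mid\Ff_n\bigr)=0,\qquad
\Ent_\theta\bigl(y_T+W_\theta(x_T)-W_\theta(x_0)-\Gamma_T^\theta\bigr)=T\lambda(\theta).
\]
The process $\Gamma^\theta$ is non-decreasing, and it vanishes under the feedback $a_\theta$. This proves Eq.~\eqref{eq:entvalue}. It also shows that $\Delta_n(\theta)\ge0$ almost surely for each $\theta$, and hence for all $\theta$ at once by continuity.

By Eq.~\eqref{eq:entint}, the map $(\theta,X)\mapsto\Ent_\theta(X)$ has first and second Fr\'echet derivatives that are bounded on bounded subsets of $\RR\times L^\infty$, uniformly in the underlying probability measure. Composing it with the $C^{1,1}$ curve $\theta\mapsto(\theta,\xi_n(\theta))$ gives the constant $K$. If the control follows $P_{\theta,x_n}$, then $\Delta_n(\theta)=0$. This is an interior minimum, so $\Delta_n'(\theta)=0$, and Eq.~\eqref{eq:quad} follows.
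\end{proof}

\subsection{Proofs for Section~\ref{sec:example}}

\begin{proof}[Proof of Proposition~\ref{prop:torus}]
We use the strong maximum principle, the Harnack inequality, and the Sobolev and Schauder estimates for linear uniformly elliptic equations \cite[Chapters 6, 8 and 9]{GT}.

By strong convexity, the minimizer $\hat a(x,p)$ in $H$ is locally Lipschitz, and $\nabla_pH=b+F\hat a$. Fix $k>d$, and let $\mathcal W\subset C^1(\XX)$ be the Sobolev space of mean zero functions with two derivatives in $L^k$. The difference of the two sides of Eq.~\eqref{eq:pde} defines a map of $(\theta,W,\lambda)\in\RR\times\mathcal W\times\RR$ into $L^k$ with a locally Lipschitz derivative.

Its derivative in $(W,\lambda)$ is $(h,l)\mapsto\mathcal L_\theta h-l$, a Fredholm operator of index zero. If $\mathcal L_\theta h=l$, the strong maximum principle on the torus shows that $h$ is constant, and so $(h,l)=0$. The derivative is therefore invertible. The same argument applied to the difference of two solutions shows that Eq.~\eqref{eq:pde} has at most one solution in $\mathcal W\times\RR$. By the implicit function theorem, the set of $\theta$ for which a solution exists is open. On this set the solution has a locally Lipschitz derivative in $\theta$, and Eq.~\eqref{eq:lin} holds. Schauder estimates give $W_\theta\in C^2(\XX)$.

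For $\theta=0$, Eq.~\eqref{eq:pde} is the classical periodic, uniformly elliptic ergodic Bellman equation, which has a solution \cite{AL}. For any solution, evaluation at the extreme points of $W_\theta$ gives $0\le\lambda(\theta)\le\bar c$. Put $a_\theta(x)=\hat a(x,\nabla W_\theta(x))$. The positive function $u=\E^{\theta W_\theta}$ solves the linear equation
\[
Gu(x,a_\theta(x))+\theta\bigl(c(x,a_\theta(x))-\lambda(\theta)\bigr)u(x)=0,
\]
whose coefficients are bounded locally uniformly in $\theta$. The Harnack inequality and the Sobolev estimates bound $W_\theta$ in $\mathcal W$ for $\theta$ in compact subsets of $\RR\setminus\{0\}$. As $\mathcal W$ is compactly embedded in $C^1(\XX)$, we may pass to the limit in Eq.~\eqref{eq:pde}. The set of solvable $\theta$ is thus also closed, and equals $\RR$.

This proves parts (\emph{i}) and (\emph{ii}) of Assumption~\ref{ass:erg}. Part (\emph{iii}) holds because $a_\theta(x)$ is jointly continuous and Lipschitz in $x$.

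Finally, suppose that $\lambda'(\theta)\le0$. Then $\mathcal L_\theta\dot W\le0$ by Eq.~\eqref{eq:lin}, so $\dot W$ is constant. Eq.~\eqref{eq:lin} now forces $\nabla W_\theta=0$, and Eq.~\eqref{eq:pde} shows that $H(\cdot,0)=\min_ac(\cdot,a)$ is constant. If this function is not constant, we therefore have $\lambda'>0$, and Remark~\ref{rem:local} gives the last assertion.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AL} M. Arisawa and P.-L. Lions. On ergodic stochastic control. \emph{Comm. Partial Differential Equations}, 23:2187--2217, 1998.
\bibitem{BG} N. B\"auerle and A. Glauner. Minimizing spectral risk measures applied to Markov decision processes. \emph{Math. Methods Oper. Res.}, 94:35--69, 2021.
\bibitem{BPS} N. B\"auerle, M. Pitera, and \L. Stettner. Blackwell optimality and policy stability for long-run risk-sensitive stochastic control. \emph{SIAM J. Control Optim.}, 62:3172--3194, 2024.
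\bibitem{BR} N. B\"auerle and U. Rieder. More risk-sensitive Markov decision processes. \emph{Math. Oper. Res.}, 39:105--120, 2014.
\bibitem{BKP} T. A. Belkina, Yu. M. Kabanov, and E. L. Presman. On a stochastic optimality of the feedback control in the LQG-problem. \emph{Theory Probab. Appl.}, 48:592--603, 2004.
\bibitem{BBP} J. Berry, R. Bonalli, and L. Pfeiffer. Lipschitz continuous near-optimal Markov policies in risk-averse stochastic control. arXiv:2612.14620, 2026.
\bibitem{BB} A. Biswas and V. S. Borkar. Ergodic risk-sensitive control---a survey. \emph{Annu. Rev. Control}, 55:118--141, 2023.
\bibitem{Blackwell} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 6:1--8, 1956.
\bibitem{EK} S. N. Ethier and T. G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem{GT} D. Gilbarg and N. S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
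\bibitem{HJ} W. B. Haskell and R. Jain. A convex analytic approach to risk-aware Markov decision processes. \emph{SIAM J. Control Optim.}, 53:1569--1598, 2015.
\bibitem{HNS} H. Hata, H. Nagai, and S.-J. Sheu. Asymptotics of the probability minimizing a ``down-side'' risk. \emph{Ann. Appl. Probab.}, 20:52--89, 2010.
\bibitem{IH} J. Isoh\"at\"al\"a and W. B. Haskell. A dynamic analytic method for risk-aware controlled martingale problems. arXiv:2006.12450, 2020.
\bibitem{KMT} J. Koml\'os, P. Major, and G. Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete}, 32:111--131, 1975.
\bibitem{LR} R. Lugannani and S. Rice. Saddle point approximation for the distribution of the sum of independent random variables. \emph{Adv. Appl. Probab.}, 12:475--490, 1980.
\bibitem{Mandl} P. Mandl. Estimation and control in Markov chains. \emph{Adv. Appl. Probab.}, 6:40--60, 1974.
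\bibitem{MBGV} A. Marthe, S. Bounan, A. Garivier, and C. Vernade. Efficient risk-sensitive planning via entropic risk measures. Preprint, 2025.
\bibitem{Merhav} N. Merhav. On optimum strategies for minimizing the exponential moments of a loss function. \emph{Commun. Inf. Syst.}, 11:343--368, 2011.
\bibitem{MY} C. W. Miller and I. Yang. Optimal control of conditional value-at-risk in continuous time. \emph{SIAM J. Control Optim.}, 55:856--884, 2017.
\bibitem{Pham} H. Pham. A large deviations approach to optimal long term investment. \emph{Finance Stoch.}, 7:169--195, 2003.
\bibitem{Pratt} J. W. Pratt. Risk aversion in the small and in the large. \emph{Econometrica}, 32:122--136, 1964.
\bibitem{Rissanen} J. Rissanen. Universal coding, information, prediction, and estimation. \emph{IEEE Trans. Inform. Theory}, 30:629--636, 1984.
\bibitem{Shimkin} N. Shimkin. Extremal large deviations in controlled i.i.d. processes with applications to hypothesis testing. \emph{Adv. Appl. Probab.}, 25:875--894, 1993.
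\end{thebibliography}

\end{document}
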